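# Step Sizes under Sign-RIP: Tight Iteration Bounds for Over-parameterized Robust Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Fattahi showed that, under Sign-RIP, the over-parameterized subgradient method with geometrically decaying step sizes reaches a neighborhood of a rank-1 ground truth at a nearly dimension-free rate. We determine how far other step sizes can improve this guarantee. For search rank $r'$, a fixed initialization scale, and normalized steps of length at most $1/2$, the worst-case number of iterations needed for accuracy $\epsilon$ is $\Theta(\sqrt{r'}\log^2(1/\epsilon))$. The lower bound holds even if the steps are chosen with knowledge of the ground truth. Longer steps can improve the dependence on $\epsilon$ by at most a factor of order $\log\log(1/\epsilon)$. The upper bound is attained by restarting the geometric schedule at prescribed times. For step sizes that decrease to zero, the optimal rate after $t$ iterations is only $1/t$.

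## 1 Introduction

The subgradient method (SubGD) on a factorized $\ell_1$-loss is one of the simplest algorithms for recovering a low-rank matrix from grossly corrupted measurements. When the rank is known, it converges linearly near the solution [4]. When the rank is over-estimated, the redundant columns of the factor have to vanish, and the loss is nearly flat in those directions.

Ma and Fattahi [1] introduced *Sign-RIP* to analyze the second case. They proved that SubGD with geometrically decaying steps quickly reaches an error determined by the Sign-RIP constant. They also asked whether early stopping is needed, and left polynomially decaying steps for future work. Later analyses reach arbitrary accuracy either at the rate $O(1/t)$ [3], or by shrinking the initial point along with the target accuracy [2].

This leaves open what the step sizes alone can achieve. We keep the problem, the search direction, the spectral initialization and the Sign-RIP hypothesis of [1], and optimize over the step sizes. Our contributions are the following.

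- *(No linear rate)* We construct an instance with arbitrarily small Sign-RIP constant on which every sequence of normalized steps in $[0,1/2]$ needs $\Omega(\sqrt{r'}\log^2(1/\epsilon))$ iterations. With arbitrarily long steps, $\Omega(\log^2(1/\epsilon)/\log\log(1/\epsilon))$ iterations are still needed.
- *(Limits of decaying step sizes)* On a $2\times2$ instance with one outlier, no schedule that decreases to zero beats the rate $1/t$, even at its best iterate.
- *(Optimality of restarts)* A prescribed sequence of restarts of the geometric schedule reaches accuracy $\epsilon$ in $O(\sqrt{r'}\log^2(1/\epsilon))$ iterations. It needs no knowledge of $\epsilon$, the noise, or the optimal value.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The norm $\|M\|_{F,k}$ is the Euclidean norm of the $k$ largest singular values of $M$. If $\operatorname{rank}Z\le k$, then $\|MZ\|_F\le\|M\|_{F,k}\|Z\|$, and $|\langle M,Z\rangle|\le\|M\|_{F,k}\|Z\|_F$ when the sizes agree. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. We set $\mathrm{Sign}(0)=[-1,1]$ and $0/0=0$.

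## 2 Background and Prior Work

Let $X^*=u^*u^{*\top}$ with $u^*\in\mathbb R^d$ and $\|u^*\|=1$. We observe $y_i=\langle A_i,X^*\rangle+s_i$ for $i=1,\dots,m$, where the $A_i$ are symmetric and the $s_i$ are noise values. The loss is $\frac1{2m}\sum_i|y_i-\langle A_i,UU^\top\rangle|$ with $U\in\mathbb R^{d\times r'}$. Its subgradients are the matrices $QU$ with $Q\in\mathcal Q(UU^\top-X^*)$, where
$$\mathcal Q(\Delta)=\frac1m\sum_{i=1}^m\mathrm{Sign}(\langle A_i,\Delta\rangle-s_i)A_i .$$

**Definition 1** (Sign-RIP [1])**.** Sign-RIP holds with parameters $(k,\delta)$ and scaling function $\varphi>0$ if
$$\Big\|Q-\varphi(\Delta)\frac{\Delta}{\|\Delta\|_F}\Big\|_{F,k}\le\varphi(\Delta)\,\delta$$
for all nonzero symmetric $\Delta$ of rank at most $k$ and all $Q\in\mathcal Q(\Delta)$.

Throughout, $k=\min\{r'+1,d\}$.

**SubGD:** Put $X_t=U_tU_t^\top$ and $\Delta_t=X_t-X^*$. Every subgradient step can be written as
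$$U_{t+1}=(I-\gamma_t\hat Q_t)U_t,\qquad \hat Q_t=Q_t/\|Q_t\|_{F,k},\qquad Q_t\in\mathcal Q(\Delta_t).\tag{1}$$
We call $\gamma_t\ge0$ the *normalized step*. The schedule of [1] has $\gamma_t\le\eta_0\rho^t$ with small $\eta_0$, and equality holds when $k=d$.

SubGD starts from the *spectral initialization*. Form $C=\frac1m\sum_i\mathrm{Sign}(y_i)A_i$, keep the positive parts of its $r'$ largest eigenvalues, and let $U_0$ be a $d\times r'$ square root of the result. We scale it so that $\|U_0\|=\alpha$. This is Algorithm 2 of [1], up to the parameterization of the scale.

**Known guarantees:** Theorem 3 of [1] takes $\alpha$ of order $\sqrt\delta/r'^{1/4}$ and gives error $O(\delta\log(r'/\delta))$ after order $\log(r'/\delta)/\eta_0$ iterations. Ding et al. [3] prove exact recovery at the rate $O(1/t)$, using steps based on the residuals. Ma and Fattahi [2] obtain polylogarithmic iteration counts when $\alpha$ is polynomially small in $\epsilon/d$. Both works allow a general true rank. We know of no guarantee for SubGD faster than $O(1/t)$ from an over-parameterized initial point that does not depend on $\epsilon$.

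**Other works.** The closest result is due to Davis, Drusvyatskiy and Jiang [5]. For smooth losses with fourth-order growth, including noiseless over-parameterized matrix sensing, they alternate short gradient steps with long Polyak steps. They obtain a local $O(\log^2(1/\epsilon))$ bound. Our upper bound borrows this alternation and combines it with geometric decay [11]. The Polyak step needs the optimal value, which is unknown in the presence of outliers.

The lower bounds for over-parameterized gradient descent in [6, 7] concern constant steps. Preconditioned subgradient methods converge linearly [8, 9], but they change the search direction. In smooth convex optimization, non-monotone schedules are known to give polynomial speedups [13].

## 3 Our Approach: A Budget for the Step Sizes

To shrink a redundant column of squared norm $a$ by a constant factor, SubGD needs steps whose total length, relative to the current error, is of order $1/a$. Long steps of this kind amplify the error in the leading column. We bound the total amplification that $T$ iterations can undo.

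**Theorem 1.** *Let $r'\ge2$, $0<\delta\le1/4$, $0<\alpha\le1$, $R\ge1/2$ and $0<\epsilon\le(\alpha\delta/(100r'))^2$. There is an instance with $d\lesssim r'^{3/2}\log^2(1/\epsilon)$ and two corrupted measurements that satisfies Sign-RIP with parameters $(r'+1,\delta)$ and $\varphi\equiv1$. On this instance, every run of SubGD with $\|\Delta_T\|_F\le\epsilon$ satisfies the following.*

*(a) If all $\gamma_t\le1/2$, then*
$$T\gtrsim\sqrt{r'}\;\frac{\log(1/\epsilon)\,\log(\alpha^2/\epsilon)}{\log(1/\delta)} .$$

*(b) If all $\gamma_t\le R$, then*
$$T\gtrsim\frac{\log(1/\epsilon)\,\log(\alpha^2/\epsilon)}{\log(1/\delta)\,\log\!\big(r'\delta^{-1}\log(1/\epsilon)\big)} .$$

The instance is fixed before the steps are chosen. The theorem therefore covers adaptive rules, randomized rules, and rules that know $X^*$. Neither the dimension nor the bound in (b) depends on $R$.

Part (a) shows that the nearly dimension-free rate of [1] cannot persist at high accuracy. It also shows that, for fixed $r'$ and $\delta$, such steps can achieve $T=O(\log(1/\epsilon))$ only if $\alpha^2=O(\epsilon)$. In this sense, tying the initialization to the accuracy, as in [2], is necessary for a linear rate.

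**Remark 1.** As in the classical first-order lower bounds [10], the dimension grows with the number of iterations. The number of measurements is finite, but we do not bound it. The theorem concerns the worst case under Sign-RIP, and makes no claim about typical Gaussian instances.

**Sketch of the proof for Theorem 1.** We use nearly isotropic measurements whose variances follow the Chebyshev nodes. Such spectra are the standard hard case for quadratic minimization [10]. The error of the leading column is then a product of linear factors in a fixed matrix, and the following lemma applies.

**Lemma 1.** *Let $0<\kappa\le1/48$, $\Lambda=\operatorname{diag}\big(1+\kappa\cos\frac{(2j-1)\pi}{2n}\big)_{j=1}^n$ and $f=n^{-1/2}(1,\dots,1)^\top$.*

*(i) If $T<n$ and $\omega_0,\dots,\omega_{T-1}\ge0$, then $\big\|\prod_{t<T}(I-\omega_t\Lambda)f\big\|\ge\prod_{t<T}\frac\kappa6(1+\omega_t)$.*

*(ii) If $p$ is a real polynomial of degree at most $n-2$ and $\omega\in\mathbb R$, then $\|(I-\omega\Lambda)p(\Lambda)f\|\ge\frac{\kappa}{8n^3}\|p(\Lambda)f\|$.*

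By (i), a run that ends near $X^*$ obeys the budget $\sum_t\log(1+\omega_t)\le T\log(6/\kappa)$. Near the solution, $\omega_t$ is the step length relative to the error. In case (a), each halving of a small redundant part uses order $\sqrt{r'}\log(1/\epsilon)$ of this budget, and order $\log(\alpha^2/\epsilon)$ halvings are needed. In case (b), part (ii) prevents a single long step from doing many halvings at once. Appendix A gives the details. $\square$

The argument also applies to the smooth loss, where it gives a lower bound of the same order as the upper bound in [5].

**Corollary 1.** *Let $r'=2$ and let $\delta,\alpha,\epsilon$ be as in Theorem 1. There are noiseless measurements with $d\lesssim\log^2(1/\epsilon)$ and $\ell_2$-RIP constant at most $\delta$ on all symmetric matrices, and a point $U_0$ with $\|X_0/\alpha^2-X^*\|_F\le\delta$, such that the following holds. Consider gradient descent*
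$$U_{t+1}=(I-\beta_tG_t)U_t,\qquad G_t=\tfrac1m\textstyle\sum_i\langle A_i,\Delta_t\rangle A_i,$$
*with any steps satisfying $0\le\beta_t\|G_t\|\le1/2$. Then $\|\Delta_T\|_F\le\epsilon$ requires $T\gtrsim\log(1/\epsilon)\log(\alpha^2/\epsilon)/\log(1/\delta)$.*

## 4 Limits of Decaying Step Sizes

In this section SubGD resolves ties by choosing $\mathrm{Sign}(0)=1$, which is one of the choices allowed in [1]. We start with a simple obstruction for Gaussian measurements.

**Proposition 1.** *Let the $A_i$ be independent standard Gaussian symmetric matrices. Almost surely, the following holds for every noise vector, every $U_0$ of rank at least $2$, and all steps $\gamma_t\le1/2$. We have $\sum_t\|\Delta_t\|_F=\infty$. If moreover $\sum_t\gamma_t<\infty$, then $\inf_t\|\Delta_t\|_F>0$.*

A geometric schedule therefore never converges to $X^*$ from such a point. Moreover, no schedule has error $O(t^{-1-c})$, $c>0$, at all times, so a fast method must stop at selected iterations. The next theorem shows that this selection does not help decreasing schedules.

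**Theorem 2.** *For every $\delta\in(0,1)$ there are constants $c,\gamma_*>0$ and an instance with $d=r'=2$ and one corrupted measurement that satisfies Sign-RIP with parameters $(2,\delta)$. On this instance, for every $\alpha>0$ and every nonincreasing sequence of steps:*

*(a) if $\gamma_0\le\gamma_*$, then $\|\Delta_t\|_F\ge c/(t+\alpha^{-2})$ for all $t$;*

*(b) if $\gamma_0\le1/2$ and $\gamma_t\to0$, then $\liminf_t t\|\Delta_t\|_F\ge c$.*

Both proofs are in Appendix B.

## 5 Optimal Convergence with Restarted Step Sizes

**Intuition behind our analysis.** At the end of a geometric schedule the leading column is accurate, and the error is dominated by the redundant columns. Sign-RIP then points the subgradient along those columns, so one long step shrinks them. That step also disturbs the leading column. A new geometric schedule repairs the disturbance. During the repair, the redundant columns regain only a small part of what they lost.

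For universal constants $\bar\gamma,\rho\in(0,1)$, we run cycles $j=1,2,\dots$, where cycle $j$ consists of the steps
$$\bar\gamma,\ \bar\gamma\rho,\ \dots,\ \bar\gamma\rho^{L_j-1},\qquad L_j=\Big\lceil\frac{j/\sqrt{r'}+\log r'}{1-\rho}\Big\rceil.\tag{2}$$

**Theorem 3.** *There are universal constants $\delta_0>0$, $\bar\gamma\in(0,1/2]$ and $\rho\in(0,1)$ with the following property. Suppose that Sign-RIP holds with parameters $(k,\delta)$, where $\delta\le\delta_0$, and that $0<\alpha\le\frac12r'^{-1/4}$.*

*(a) Use schedule (2). For every $\epsilon\in(0,1)$, some cycle ends at a time $T\lesssim\sqrt{r'}\log^2\frac1{\alpha\epsilon}$ with $\|\Delta_T\|_F\le\epsilon$. The same error bound holds at the end of every later cycle.*

*(b) Use $\gamma_t=8\sqrt{r'}/(t+64r'/\bar\gamma^2)$. Then $\limsup_t t\|\Delta_t\|_F\lesssim r'$.*

The Sign-RIP hypothesis is that of [1, Theorem 3]. In particular, $\delta_0$ does not depend on $r'$. Part (b) has the rate found in [3], and we include it to show that Theorem 2 is tight. Part (a) matches Theorem 1.

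**Corollary 2.** *Fix $0<\delta\le\delta_0$. Let $r'\ge2$, $0<\alpha\le\frac12r'^{-1/4}$ and $0<\epsilon\le(\alpha^2\delta/(100r'))^2$. Among all rules with $\gamma_t\le1/2$, the optimal worst-case number of iterations for accuracy $\epsilon$ under Sign-RIP is $\Theta(\sqrt{r'}\log^2(1/\epsilon))$. The constants depend only on $\delta$.*

**Sketch of the proof for Theorem 3.** After an initial growth phase, we use a signal–residual decomposition of the kind in [12]. For $r=U^\top u^*\ne0$, write
$$UU^\top=ww^\top+S,\qquad w=\frac{Ur}{\|r\|},\qquad S=U\Big(I-\frac{rr^\top}{\|r\|^2}\Big)U^\top .$$
Then $S\succeq0$ and $Su^*=0$. Define
$$\zeta=\|w-u^*\|,\qquad\sigma=\|S\|_F,\qquad\tau=\operatorname{Tr}S,\qquad D=\|UU^\top-X^*\|_F .$$
Note that $\tau/\sqrt{r'}\le\sigma\le\tau$. A subscript $+$ denotes the value after one step of length $\gamma$.

**Lemma 2** (Signal and residual dynamics)**.** *Suppose that Sign-RIP holds with parameters $(k,\delta)$ and that $\delta,\gamma,\zeta,\sigma\le10^{-3}$. Then $D\le3\zeta+\sigma$, and*
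$$|\sigma_+-\sigma|\le5\gamma\sigma,\tag{3}$$
$$\zeta_+-\sigma_+\le\max\{\zeta-\sigma-\gamma/12,\ 23\gamma\},\tag{4}$$
$$\tau_+\le\tau-2\gamma\sigma^2/D+9\gamma\sigma(\delta+\zeta+\gamma).\tag{5}$$

By (4), each cycle ends with $D\le4\sigma$, up to a small additive term. By (5), the first step of the next cycle then lowers $\tau$ by about $\bar\gamma\sigma/2$. The error terms of the whole cycle add only $O(\bar\gamma^2\sigma)$. Hence each cycle contracts $\tau$ by a factor $1-\Omega(1/\sqrt{r'})$. Appendix C gives the details. $\square$

## 6 Conclusion

Under Sign-RIP, and at a fixed initialization scale and search rank, over-parameterized SubGD has three regimes. Summable steps stall at a positive error. Steps that decrease to zero achieve $1/t$ at best. General steps of length at most $1/2$ achieve $\exp(-\Theta(\sqrt t))$, and restarts of the geometric schedule attain this rate.

For longer steps, our bounds leave a factor $\log\log(1/\epsilon)$ and the dependence on $r'$ undetermined. Our upper bounds are proved only for true rank one.

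# Appendix

## A Proofs for Arbitrary Step Sizes

When constructing instances for the $\ell_1$-loss, we absorb the factor $1/m$ into the $A_i$ and $y_i$. For $\Sigma\succ0$, write $\|\Delta\|_\Sigma=\|\Sigma^{1/2}\Delta\Sigma^{1/2}\|_F$.

**Lemma 3.** *For every $\Sigma\succ0$ and $\nu>0$ there are finitely many symmetric matrices $A_i$, with no zero entries, such that*
$$\big\|Q-\Sigma\Delta\Sigma/\|\Delta\|_\Sigma\big\|_F\le\nu$$
*for all symmetric $\Delta\neq0$ and all $Q\in\sum_i\mathrm{Sign}(\langle A_i,\Delta\rangle)A_i$.*

*Proof.* Let $G_i$ be independent standard Gaussian vectors in the Euclidean space of symmetric matrices, and set
$$N_m(\Delta)=\frac{\sqrt{\pi/2}}m\sum_{i\le m}|\langle\Sigma^{1/2}G_i\Sigma^{1/2},\Delta\rangle| .$$
Almost surely, $N_m\to\|\cdot\|_\Sigma$ on a countable dense set. By convexity, the convergence is locally uniform.

Suppose that $Q_j\in\partial N_{m_j}(\Delta_j)$, where $m_j\to\infty$ and the $\Delta_j$ converge to $\Delta$ on the unit sphere. Then the $Q_j$ are bounded, and each limit point is a subgradient of $\|\cdot\|_\Sigma$ at $\Delta$. The only such subgradient is $\Sigma\Delta\Sigma/\|\Delta\|_\Sigma$. Compactness of the sphere and homogeneity give the claim for large $m$. $\square$

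### A.1 Proof of Lemma 1

For a polynomial $P$, let $\|P\|_2^2=\frac1\pi\int_0^\pi P(\cos\theta)^2\,d\theta$, and let $\|P\|_\infty$ be its maximum modulus on $[-1,1]$. Gauss–Chebyshev quadrature with $n$ nodes is exact up to degree $2n-1$ [14]. So if $\deg p<n$ and $P(z)=p(1+\kappa z)$, then $\|p(\Lambda)f\|=\|P\|_2$.

(i) By Jensen's inequality, $\log\|P\|_2\ge\frac1\pi\int_0^\pi\log|P(\cos\theta)|\,d\theta$. We apply the following classical identity to each linear factor:
$$\frac1\pi\int_0^\pi\log|A+B\cos\theta|\,d\theta=\begin{cases}\log\frac{|A|+\sqrt{A^2-B^2}}2,&|A|\ge|B|,\\[2pt]\log\frac{|B|}2,&|A|\le|B|.\end{cases}$$
Both values are at least $\log(\max\{|A|,|B|\}/2)$. For $A=1-\omega$ and $B=-\kappa\omega$ we have
$$1+\omega\le|A|+2|B|/\kappa\le(3/\kappa)\max\{|A|,|B|\}.$$
Summing over the factors proves (i).

(ii) If $\omega\le1/4$, then $I-\omega\Lambda\succeq I/2$ and the claim holds. Otherwise $|1-\omega(1+\kappa z)|\ge\frac\kappa4|z-z_1|$ on $[-1,1]$, where $z_1$ is the point of $[-1,1]$ nearest to the root. Put $G(z)=(z-z_1)P(z)$, which has degree less than $n$. Then
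$$\|P\|_2\le\|P\|_\infty\le\|G'\|_\infty\le n^2\|G\|_\infty\le n^2\sqrt{2n}\,\|G\|_2\le2n^3\|G\|_2 .$$
The second inequality is the mean value theorem, and the third is Markov's inequality [14]. The fourth is Cauchy–Schwarz applied to the Chebyshev expansion of $G$. $\square$

### A.2 Proof of Theorem 1

**Step 1: the instance.** Set
$$\kappa=\frac\delta{12},\qquad\mu=\frac{\kappa}{\sqrt{r'+1}},\qquad q=r'-1,\qquad n=\big\lceil\sqrt{r'}\log^2(1/\epsilon)\big\rceil+1 .$$
The hypothesis on $\epsilon$ implies
$$\sqrt\epsilon\le\alpha\mu/4,\qquad \epsilon^{1/4}\le1/(12\sqrt{r'}).\tag{6}$$

Let $\mathbb R^d=\mathbb Ru^*\oplus H_0\oplus\dots\oplus H_q$, where each $H_i$ is a copy of $\mathbb R^n$. Take $\Lambda$ and $f$ from Lemma 1, and let $f_i$ be the copy of $f$ in $H_i$. Let $\Sigma=\operatorname{diag}(1,\Lambda,\dots,\Lambda)$, and let $\mathsf P$ be the orthogonal projector onto $H_1\oplus\dots\oplus H_q$. Define
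$$\bar u=\sqrt{1-\mu^2}\,u^*+\mu f_0,\qquad\bar C=\bar u\bar u^\top+3\mu I+\mu\sum_{i=1}^qf_if_i^\top,\qquad B=\bar C-X^*-\mu\mathsf P\Sigma .$$
Since $\|\bar u\bar u^\top-X^*\|=\mu$, inspecting the blocks gives $\mu I\preceq B\preceq4\mu I$.

For $0<\nu\le\kappa$, take the matrices of Lemma 3 as clean measurements. Add two corrupted measurements:
$$A_+=B/2\ \text{ with }\ y_+=\nu,\qquad A_-=B/2+\mu\mathsf P\Sigma\ \text{ with }\ y_-=1/\nu .$$

We check Sign-RIP. Each entry of $\Sigma\Delta\Sigma/\|\Delta\|_\Sigma$ is the corresponding entry of $\Delta/\|\Delta\|_F$ times a factor in
$$\Big[\frac{(1-\kappa)^2}{1+\kappa},\frac{(1+\kappa)^2}{1-\kappa}\Big]\subset[1-4\kappa,1+4\kappa].$$
Whatever their signs, the corrupted measurements contribute at most $6\mu\sqrt{r'+1}=6\kappa$ in the norm $\|\cdot\|_{F,k}$. So Sign-RIP holds with $\varphi\equiv1$ and constant $4\kappa+\nu+6\kappa\le\delta$.

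**Step 2: the limiting dynamics.** The eigenvalues of $\bar C$ are $1+3\mu$ on $\bar u$, $4\mu$ on $f_1,\dots,f_q$, and $3\mu$ elsewhere. A *limiting run* starts from the spectral initialization for $\bar C$ and follows (1) with
$$Q_t=\Sigma\Delta_t\Sigma/\|\Delta_t\|_\Sigma-\mu\mathsf P\Sigma .\tag{7}$$

By induction, the first column of $U_t$ has the form $u_t=x_tu^*+b_t$ with $b_t\in H_0$. The other columns are copies in $H_1,\dots,H_q$ of a single vector $v_t\in\mathbb R^n$. Initially $b_0=\alpha\mu f$ and $v_0=\alpha\sqrt{4\mu/(1+3\mu)}\,f$. Put
$$\eta_t=\frac{\gamma_t}{\|Q_t\|_{F,k}},\qquad\beta_t=\frac{\eta_t}{\|\Delta_t\|_\Sigma},\qquad g_t=u_t^\top\Sigma u_t,\qquad h_t=v_t^\top\Lambda v_t .$$
Since $\Delta_t$ is block diagonal, (1) gives
$$b_{t+1}=(I-\beta_tg_t\Lambda)b_t,\qquad v_{t+1}=(I-\omega_t\Lambda)v_t,\qquad\omega_t=\beta_th_t-\eta_t\mu .\tag{8}$$
A nonzero polynomial of degree less than $n$ cannot vanish at all eigenvalues of $\Lambda$. Hence $v_t\ne0$ and $X_t\notin\{0,X^*\}$ for $t<n$, so the run is well defined up to that time.

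Let $a_t=\|v_t\|^2$ and $\ell_t=\log(a_t/a_{t+1})$. We claim that $\ell_t\le\bar\ell$ for $t\le n-2$, where
$$\bar\ell=3/\sqrt q\ \text{ in case (a)},\qquad\bar\ell=2\log(8n^3/\kappa)\ \text{ in case (b)}.$$
Case (b) is Lemma 1(ii). In case (a), we have $\|Q_t\|_{F,k}\ge1-\delta$, so $\eta_t\le2/3$. Also $\|\Delta_t\|_\Sigma\ge\sqrt q\,h_t$. Therefore $\omega_t\|\Lambda\|\le0.7/\sqrt q$, and $\ell_t\le-2\log(1-0.7/\sqrt q)\le3/\sqrt q$.

**Step 3: the budget.** Suppose that a limiting run has $\|\Delta_T\|_F\le\epsilon$ with $T<n$. Then $a_T\le\epsilon$, $x_T^2\ge1/2$, and $\|b_T\|\le\sqrt2|x_T|\|b_T\|\le\epsilon$. By (6), $\|b_0\|/\|b_T\|\ge\epsilon^{-1/2}$. Lemma 1(i) now gives
$$T\log\frac6\kappa\ge\frac12\log\frac1\epsilon+\sum_{t<T}\log(1+\beta_tg_t).\tag{9}$$

Let $a_*=\alpha\sqrt\epsilon$. By (6), $a_T<a_*<a_0$ and $a_*\le\mu/4$. Let $t_0$ be the last time before $T$ with $a_{t_0}>a_*$. Then
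$$\sum_{t_0<t<T}\max\{\ell_t,0\}\ge\log\frac{a_*}{\epsilon}-\bar\ell=\frac12\log\frac{\alpha^2}\epsilon-\bar\ell .\tag{10}$$

Consider a time $t_0<t<T$ with $\ell_t>0$. Then $\omega_t>0$, which means that $\|\Delta_t\|_\Sigma<h_t/\mu\le1/2$. Since $|x_t^2-1|\le\|\Delta_t\|_\Sigma$, we obtain $g_t\ge x_t^2\ge1/2$. Moreover, (8) gives
$$a_{t+1}\ge a_t-2\omega_th_t\ge a_t-3\beta_ta_t^2 .$$
Consequently
$$\beta_tg_t\ge\frac{\beta_t}2\ge\frac{1-e^{-\ell_t}}{6a_*}.\tag{11}$$

The function $\psi(\ell)=\log\big(1+(1-e^{-\ell})/(6a_*)\big)$ is concave on $[0,\infty)$ and vanishes at $0$. Since $\bar\ell\ge1/\sqrt{r'}$, (6) gives
$$\psi(\bar\ell)\ge\log\frac1{12\sqrt{r'\epsilon}}\ge\frac14\log\frac1\epsilon .$$
Thus $\log(1+\beta_tg_t)\ge\psi(\ell_t)\ge\frac{\ell_t}{4\bar\ell}\log\frac1\epsilon$. All other summands in (9) are nonnegative. Combining (9) and (10) yields
$$T\ge T_*:=\frac{\log(1/\epsilon)\log(\alpha^2/\epsilon)}{8\bar\ell\,\log(6/\kappa)} .$$
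In each case, $T_*$ has the order stated in the theorem, and $T_*<n$.

**Step 4: choosing $\nu$.** Fix case (a) or (b). Suppose that, along a sequence $\nu\to0$, the finite instances have runs with $T<T_*$ and $\|\Delta_T\|_F\le\epsilon$. The steps lie in a compact interval. After passing to a subsequence, $T$ is constant and each step converges.

We show by induction that the matrices $X_t^{(\nu)}$ converge to those of the limiting run with the limiting steps. The matrix $C$ of the finite instance is within $\nu$ of $X^*+A_++A_-=\bar C$. Since $\bar C$ has a gap after its $r'$-th eigenvalue, $X_0^{(\nu)}\to X_0$.

Now assume that $X_t^{(\nu)}\to X_t$. Because $X_t\ne0$ and $B\succ0$, for small $\nu$ we have
$$\langle A_+,X_t^{(\nu)}\rangle>\nu,\qquad\langle A_-,X_t^{(\nu)}\rangle<1/\nu .$$
The corrupted measurements then contribute exactly $A_+-A_-=-\mu\mathsf P\Sigma$. Because $X_t\ne X^*$, Lemma 3 shows that $Q_t^{(\nu)}$ converges to (7), for any choice of subgradients. Hence $X_{t+1}^{(\nu)}\to X_{t+1}$.

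The limiting run therefore has $\|\Delta_T\|_F\le\epsilon$, which contradicts Step 3. So (a) and (b) both hold for every sufficiently small $\nu$. $\square$

### A.3 Proof of Corollary 1

Take $\Sigma$ and the initial point of the limiting run above. They satisfy $\|X_0/\alpha^2-X^*\|_F\le6\mu\le\delta$. Let $A_i=\sqrt m\,\Sigma^{1/2}E_i\Sigma^{1/2}$, where $E_1,\dots,E_m$ is an orthonormal basis of the symmetric matrices. Then $\frac1m\sum_i\langle A_i,\Delta\rangle^2=\|\Delta\|_\Sigma^2$, which lies between $(1-\delta)\|\Delta\|_F^2$ and $(1+\delta)\|\Delta\|_F^2$. Also $G_t=\Sigma\Delta_t\Sigma$.

So (8) holds with $\omega_t=\beta_th_t$, and the step restriction allows $\bar\ell=2\log2$. If $g_t<1/2$, then $\|G_t\|\ge|x_t^2-1|>1/2$, and hence $\beta_t\le1$. At every step, therefore,
$$1+\beta_t/2\le2(1+\beta_tg_t).$$
Thus (9) holds with $12/\kappa$ in place of $6/\kappa$ and $\beta_t/2$ in place of $\beta_tg_t$. The second inequality in (11) is unchanged, and Step 3 concludes as before. $\square$

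## B Proofs for Decaying Step Sizes

### B.1 Proof of Proposition 1

By Weyl's inequality and (1),
$$\|\Delta_t\|_F\ge\lambda_2(X_t)\ge\lambda_2(X_0)\prod_{i<t}(1-\gamma_i)^2 .$$
This proves the second claim.

The $Q_t$ belong to the finite set $\{\frac1m\sum_i\pm A_i\}$. Almost surely, $u^{*\top}Qu^*\ne0$ for every $Q$ in this set. So $q_t=u^{*\top}\hat Q_tu^*$ satisfies $|q_t|\ge c>0$. With $z=(I-\gamma_t\hat Q_t)u^*$, we have
$$1+u^{*\top}\Delta_{t+1}u^*=z^\top X_tz=(1-\gamma_tq_t)^2+z^\top\Delta_tz .$$
It follows that $c\gamma_t\le\|\Delta_{t+1}\|+3\|\Delta_t\|$. Summable errors would thus force summable steps, which contradicts the second claim. $\square$

### B.2 Proof of Theorem 2

**The instance.** Let $u^*=e_1$, and apply Lemma 3 with $\Sigma=I$ and $\nu=\delta/3$. Replace each matrix by the eight matrices obtained by changing the signs of its three free entries, each divided by $8$. Sign changes are isometries, so the conclusion of Lemma 3 is preserved.

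Add the clean measurement $\frac\delta3e_1e_1^\top$. Finally, add the corrupted measurement $\mu e_2e_2^\top$ with observed value $\mu$, where $\mu\in(0,\delta/3]$ is chosen below. Sign-RIP holds with constant $\delta$ and $\varphi\equiv1$.

Let $\Delta=\operatorname{diag}(a,v)$ with $v>0$. Consider a group of eight matrices whose diagonal entries have moduli $A$ and $B$. It contributes to $Q$

- the matrix $8A\,\mathrm{Sign}(a)\,e_1e_1^\top$ if $A|a|>Bv$;
- the matrix $8B\,e_2e_2^\top$ if $A|a|<Bv$;
- the average of these two if $A|a|=Bv$.

So $Q$ is diagonal. For $v<1$ it equals
$$Q=\operatorname{diag}\big(\mathrm{Sign}(a)\,p,\ p'-\mu\big),$$
where $(p,p')$ lies in a finite set that does not depend on $\mu$. Here $\delta/3\le p\le\bar p:=\sum_i|(A_i)_{11}|$, and $\bar p>\mu$. If $p=\bar p$, then $p'=0$. If $p<\bar p$, then $|a|\le Kv$ for a constant $K\ge1$.

The spectral initialization gives $X_0=\alpha^2\operatorname{diag}(1,\mu/\bar p)$. Hence $X_t=\operatorname{diag}(x_t^2,v_t)$ with $x_t,v_t>0$. Writing $\hat Q_t=\operatorname{diag}(\xi_t,\xi_t')$, we have
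$$x_{t+1}=(1-\gamma_t\xi_t)x_t,\qquad v_{t+1}=(1-\gamma_t\xi_t')^2v_t .$$

Call a time *far* if $v_t<1$ and $p=\bar p$, and *near* otherwise. At far times, $|\xi_t|=\bar\xi$ and $\xi_t'=-\theta$, for constants $\bar\xi>1/2$ and $\theta>0$.

At a near time with $v_t<1$, the equality $|\xi_t|=\bar\xi$ requires $\mu(1\pm p/\bar p)=p'$. We choose $\mu$ to avoid these finitely many values. Since $0<|\xi_t|\le1<2\bar\xi$, there is then a constant $\chi\in(0,1)$ such that
$$\operatorname{dist}(\xi_t,\bar\xi\,\mathbb Z)\ge\chi\quad\text{at all near times with }v_t<1.\tag{12}$$

**Progress between near times.** A near step lowers $\log v_t$ by at most $3\gamma_t$. A far step raises it by at least $\theta\gamma_t$. Put $N=\lceil6/\theta\rceil$ and $\gamma_*=\chi/(4N)$.

Let $t<t'$ be consecutive near times with $\gamma_t\le\gamma_*$, and let $\ell=\log(v_t/v_{t'})$. Then $\ell\le3\gamma_t$. We claim that
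$$\ell\le M(\gamma_t-\gamma_{t'})+M\min\{v_t,1\}\tag{13}$$
for a constant $M$ that depends only on the instance.

This is immediate if $\ell\le0$, if $v_t\ge1/(2K)$, or if $\gamma_{t'}\le(1-\gamma_*)\gamma_t$. Assume that none of these holds. Then all steps from $t$ to $t'$ lie in $[(1-\gamma_*)\gamma_t,\gamma_t]$. Since $N$ such far steps would raise $\log v$ by at least $3\gamma_t$, we must have $t'-t\le N$.

For $t\le i<t'$ we have $|\log(1-\gamma_i\xi_i)+\gamma_t\xi_i|\le2\gamma_*\gamma_t$. Also $\xi_i=\pm\bar\xi$ for $t<i<t'$. By (12),
$$|\log x_{t'}-\log x_t|\ge(\chi-2N\gamma_*)\gamma_t=\chi\gamma_t/2 .$$
On the other hand, $v_{t'}<v_t<1/(2K)$. At both near times we therefore have $|x^2-1|\le Kv_t\le1/2$, and so $|\log x|\le Kv_t$. This gives $\gamma_t\le4Kv_t/\chi$, which proves (13).

**Conclusion.** Set $Y_t=e^{M\gamma_t}/v_t$. By (13),
$$Y_{t'}\le Y_t\,e^{M\min\{v_t,1\}}\le Y_t(1+e^Mv_t)\le Y_t+e^{2M}.$$
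Let $t_1$ be the first time with $\gamma_{t_1}\le\gamma_*$. Far steps do not decrease $v$, and a near step divides it by at most $4$. Hence
$$1/v_t\le4\big(e^M/v_{t_1}+e^{2M}t\big)\qquad\text{for all }t\ge t_1 .$$
Since $\|\Delta_t\|_F\ge v_t$, part (b) follows. For part (a), use $t_1=0$ and $v_0=\alpha^2\mu/\bar p$. $\square$

## C Proofs for Convergence Analysis

We take $\bar\gamma=10^{-6}$, $\rho=299/300$ and $\delta_0=10^{-14}$, without attempting to optimize them. For $\Delta\neq0$, Sign-RIP gives $\big|\|Q\|_{F,k}/\varphi-1\big|\le\delta$. Therefore
$$\hat Q=\Delta/D+W,\qquad\|W\|_{F,k}\le2\delta .\tag{14}$$
In all cases, $\|\hat Q\|\le\|\hat Q\|_{F,k}\le1$.

### C.1 Proof of Lemma 2

Let $z=w-u^*$. Then $\Delta=zu^{*\top}+u^*z^\top+zz^\top+S$, which gives $D\le3\zeta+\sigma$.

After multiplying $U$ on the right by an orthogonal matrix, we may assume that $U=[w,V]$ with $V^\top u^*=0$ and $S=VV^\top$. Write $U_+=[w',V']$. Then $r_+=U_+^\top u^*=(x',\xi)$, where $x'=\langle w',u^*\rangle$ and $\xi=-\gamma V^\top\hat Qu^*$. We have
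$$\|w'-u^*\|\le\zeta+1.01\gamma,\qquad x'\ge0.99,\qquad\|\xi\|\le\gamma\sqrt\sigma .$$

**The residual.** Let $\Pi=I-w'u^{*\top}/x'$. Then $\|\Pi\|\le1+\|w'/x'-u^*\|\le2$. Since $\Pi w'=0$ and $\Pi V=V$,
$$\Pi U_+=[0,\tilde V],\qquad\tilde V=(I-\gamma\Pi\hat Q)V .$$
Since $S_+u^*=0$, we have
$$S_+=\Pi S_+\Pi^\top=\tilde V\big(I-\xi\xi^\top/\|r_+\|^2\big)\tilde V^\top .$$
Hence $(1-\gamma)\tilde V\tilde V^\top\preceq S_+\preceq\tilde V\tilde V^\top$. It follows that $(1-\gamma)(1-2\gamma)^2\sigma\le\sigma_+\le(1+2\gamma)^2\sigma$, which proves (3).

Taking traces gives
$$\tau_+\le\tau-2\gamma\langle\hat Q,S\rangle+\frac{2\gamma}{x'}\,u^{*\top}\hat QSw'+4\gamma^2\|\hat QV\|_F^2 .$$
We bound the last three terms.

- We have $\langle\Delta,S\rangle=\sigma^2+z^\top Sz\ge\sigma^2$. So (14) gives $\langle\hat Q,S\rangle\ge\sigma^2/D-2\delta\sigma$.
- Since $Su^*=0$, we have $\|Sw'\|\le\sigma(\zeta+2\gamma)$.
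- Since $\operatorname{rank}V\le k$, we have $\|\hat QV\|_F^2\le\|V\|^2\le\sigma$.

These bounds prove (5).

**The signal.** From $w_+=(x'w'+V'\xi)/\sqrt{x'^2+\|\xi\|^2}$ we obtain $\|w_+-w'\|\le2\gamma\sigma$. In particular $\zeta_+\le\zeta+2\gamma$. If $\zeta-\sigma\le20\gamma$, this and (3) give $\zeta_+-\sigma_+\le23\gamma$.

Otherwise $\zeta>20\gamma$ and $D\le4\zeta$. Direct expansion gives
$$\langle\Delta w,z\rangle=\zeta^2+\langle z,u^*\rangle^2+3\zeta^2\langle z,u^*\rangle+\zeta^4+z^\top Sz\ge\zeta^2-3\zeta^3 .$$
By (14), $\langle\hat Qw,z\rangle\ge\zeta/5$. Thus
$$\|w'-u^*\|^2\le\zeta^2-0.4\gamma\zeta+2\gamma^2\le\zeta^2-0.3\gamma\zeta .$$
So $\zeta_+\le\zeta-0.15\gamma+2\gamma\sigma$. Together with (3), this proves (4). $\square$

### C.2 The Growth Phase

As in [1], let $r_t=U_t^\top u^*$ and $E_t=(I-u^*u^{*\top})U_t$. Put $x_t=\|r_t\|$.

**Lemma 4.** *Assume the hypotheses of Theorem 3, and let all $\gamma_t\le\bar\gamma$. Then $x_0\ge\alpha/2$, and $x_{t+1}\ge(1+\gamma_t/2)x_t$ until $x_t$ first exceeds $1-10\bar\gamma$. At that time, $\zeta\le11\bar\gamma$ and $\tau\le\bar\gamma^2$.*

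*Proof.* Since $-C\in\mathcal Q(-X^*)$, a positive multiple of $C$ equals $X^*+W_0$ with $\|W_0\|_{F,k}\le\delta$. Its largest eigenvalue is at least $1-\delta$. By the eigenvector equation, its top unit eigenvector has a component of norm at most $2\delta$ orthogonal to $u^*$. By interlacing, its $(j+1)$-st eigenvalue is at most the $j$-th eigenvalue of $W_0$. Therefore
$$x_0\ge\alpha/2,\qquad\|E_0\|\le2\alpha\sqrt\delta\le4\sqrt\delta\,x_0,\qquad\|E_0\|_F^2\le\alpha^2(4\delta^2+2\delta\sqrt{r'})\le\delta .$$

Suppose that $x\le1-10\bar\gamma$, $\|E\|\le\bar\gamma x$ and $\|E\|_F\le\bar\gamma$ at some time. Put $y=1-x^2\ge10\bar\gamma$. Since $D^2=y^2+2\|Er\|^2+\|EE^\top\|_F^2$, we have $y\le D\le1.2y$. Also $\|U\|\le2x$. By (14),
$$r_+=r+\frac\gamma D(yI-E^\top E)r-\gamma U^\top Wu^*,$$
$$E_+=E\Big(I-\frac\gamma DU^\top U\Big)-\gamma(I-u^*u^{*\top})WU .$$

The first identity gives $x_+\ge(1+\gamma/2)x$, and (1) gives $x_+\le x+2\gamma\le1$. Since $\gamma\|U\|^2/D\le1$, the second identity shows that $\|E\|$ and $\|E\|_F$ each increase by at most $4\delta\gamma x\le8\delta(x_+-x)$. Summing these increments yields
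$$\|E_t\|\le(4\sqrt\delta+8\delta)x_t\le\bar\gamma x_t,\qquad\|E_t\|_F\le\sqrt\delta+8\delta\le\bar\gamma .$$
This closes the induction. At the exit time, $\zeta\le1-x+\|E\|\le11\bar\gamma$ and $\tau\le\|E\|_F^2\le\bar\gamma^2$. $\square$

### C.3 Proof of Theorem 3

After the growth phase, and as long as $\tau\le\bar\gamma$, induction with (4) gives $\zeta-\sigma\le25\bar\gamma$. So Lemma 2 continues to apply, and (5) becomes
$$\tau_+\le\tau-2\gamma\sigma^2/D+252\,\bar\gamma\gamma\sigma .\tag{15}$$
We verify below that $\tau\le\bar\gamma$ is maintained.

We use two consequences of Lemma 2. First, since $25-1/12=25\rho$, (4) gives
$$\zeta-\sigma\le25\gamma\quad\Longrightarrow\quad\zeta_+-\sigma_+\le25\rho\gamma .\tag{16}$$
Second, for any $\theta>0$,
$$\zeta-\sigma\le25\theta\quad\Longrightarrow\quad D\le4\sigma+75\theta\ \text{ and }\ 2\sigma^2/D\ge\sigma/2-10\theta .\tag{17}$$

**(a)** Every cycle contains a step of length $\bar\gamma$. By Lemma 4, the growth phase ends during some cycle $j_0\lesssim\log(1/\alpha)$.

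The steps of a cycle sum to at most $300\bar\gamma$. By (3), $\sigma$ at most doubles during a cycle or a part of one. Over such a stretch, the last terms in (15) therefore sum to at most
$$252\cdot300\cdot2\,\bar\gamma^2\sigma\le\bar\gamma\sigma/4,$$
where $\sigma$ is the starting value. In particular, $\tau$ at most doubles.

Let the subscript $j$ denote values at the end of cycle $j$. Then $\tau_{j_0}\le2\bar\gamma^2$. Put $\theta_{j_0}=\bar\gamma$, and for $j>j_0$ put
$$\theta_j=\bar\gamma\rho^{L_j}\le\bar\gamma e^{-j/\sqrt{r'}}/r' .$$
By (16), $\zeta_j-\sigma_j\le25\theta_j$ for all $j\ge j_0$. Apply (17) to the first step of cycle $j+1$, and drop the negative term of (15) at its other steps. This gives
$$\tau_{j+1}\le\tau_j-\frac{\bar\gamma}4\sigma_j+10\bar\gamma\theta_j\le(1-\lambda)\tau_j+10\bar\gamma\theta_j,\qquad\lambda=\frac{\bar\gamma}{4\sqrt{r'}} .\tag{18}$$
Since $\sum_j\theta_j\le2\bar\gamma$, we have $\tau_j\le22\bar\gamma^2$. Within cycles, $\tau\le44\bar\gamma^2<\bar\gamma$, as required.

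Because $\lambda\le1/(2\sqrt{r'})$, we have $\sum_{j\ge j_0}e^{\lambda(j-j_0)}\theta_j\lesssim1$. Unrolling (18) and using (17) gives
$$D_j\le4\tau_j+75\theta_j\lesssim e^{-\lambda(j-j_0)} .$$
Hence $D_j\le\epsilon$ for all $j\ge j_*$, for some $j_*\lesssim\sqrt{r'}\log\frac1{\alpha\epsilon}$. Finally, $\log r'\le4\log(1/\alpha)$ implies $L_{j_*}\lesssim\log\frac1{\alpha\epsilon}$. Cycle $j_*$ therefore ends by time $j_*L_{j_*}\lesssim\sqrt{r'}\log^2\frac1{\alpha\epsilon}$.

**(b)** These steps satisfy
$$\gamma_t\le\bar\gamma,\qquad\gamma_{t+1}\ge\rho\gamma_t,\qquad\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^2\le2\bar\gamma^2 .$$
So the growth phase ends. By (4), each later step lowers $\zeta-\sigma$ by $\gamma_t/12$ until the inequality $\zeta-\sigma\le25\gamma$ holds. This takes total step length at most $133\bar\gamma$, during which $\tau$ stays below $2\bar\gamma^2$ by (15). By (16), the inequality then persists.

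Let $N_t=t+64r'/\bar\gamma^2$. From that time on, (15) and (17) give
$$\tau_{t+1}\le\tau_t-\frac{\gamma_t\sigma_t}4+10\gamma_t^2\le\Big(1-\frac2{N_t}\Big)\tau_t+\frac{640r'}{N_t^2}.$$
The first inequality keeps $\tau_t\le22\bar\gamma^2$. Multiplying by $N_t(N_t-1)$ and telescoping gives $\limsup_t t\tau_t\le640r'$. Since $\|\Delta_t\|_F\le4\tau_t+75\gamma_t$, the claim follows. $\square$
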